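# h-ID: Causal Effect Identification under a Hidden Time-Varying Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In longitudinal studies, treatment and outcome often depend on an unrecorded state that drifts over time and responds to earlier treatments. For linear Gaussian models with such a state, the published graphical criteria for identifying a total effect are only sufficient. We settle the problem, which we call h-ID, for a scalar state whose successive values form a chain. The chain may have any length and may receive feedback from observed variables, and the observed variables may form any DAG that respects the time order. We give a necessary and sufficient condition for a total effect to be generically and uniquely determined by the covariance matrix, together with a deterministic polynomial-time algorithm that checks it. The proof uses a telescoping sum, resembling one that Abouei, Mokhtarian and Kiyavash used for sub-populations, to give an exact description of all models with the same observed law.

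## 1 Introduction

A regression coefficient tells us how an outcome $Y$ varies with a treatment $X$ in the data. A decision maker needs the *total effect*, which is the change in the mean of $Y$ when $X$ is raised by one unit from outside. Without an experiment, this quantity must be inferred from the observed distribution and a causal graph. When some variables are hidden, that may be impossible.

**Identifiability with hidden variables.** For nonparametric models, the question has a complete answer (Shpitser and Pearl 2006). Linear models identify more effects, for instance through instruments or through proxies of a low-dimensional confounder. Their theory is less complete, as Table 1 shows. In particular, Sturma and Drton (2025) describe identification with causally related hidden variables as largely unsolved.

| Work | Hidden structure | Target | Condition |
|---|---|---|---|
| Stanghellini and Wermuth (2005) | one variable | all parameters | sufficient |
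| Cai and Kuroki (2008) | latent factors, selection | total effect | sufficient |
| Leung, Drton and Hara (2016) | one source | all parameters, up to finitely many values | one sufficient, one necessary |
| Barber et al. (2022), Hochsprung et al. (2026) | independent factors | direct effects | sufficient |
| Sturma and Drton (2025) | arbitrary | semi-direct effects | sufficient |
| **h-ID** | chain of any length, with feedback | total effect | **necessary and sufficient** |

*Table 1: Graphical criteria for linear models with explicit hidden variables.*

**Sub-populations and hidden chains.** Abouei, Mokhtarian and Kiyavash (2024) characterize the effects that can be computed from data on a sub-population. For their negative result, they change the equations along directed paths into the selection variable. Each vertex hands its discrepancy to the next, the discrepancies telescope, and the observed law stays the same. A similar telescoping occurs along a directed path of hidden variables. There it accounts for *every* pair of equivalent models. The missing edges of the graph mark the places where a telescoping sum must return to zero, and identifiability depends on how these sums overlap.

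**An example from medicine.** Suppose that disease severity is unrecorded. It influences a dose $X$, an outcome $Y$ and two biomarkers $Z_1,Z_2$. The only edge between observed variables is $X\to Y$. Consider three designs.

- **(a)** Both biomarkers are taken at a first visit, and $X,Y$ are recorded at a second visit.
- **(b)** $Z_1$ is taken at a first visit, $X,Y$ at a second, and $Z_2$ at a third. The dose affects severity at the last visit.
- **(c)** As in (b), but severity also drifts between the dose and the outcome.

The effect is identifiable in (b) and not in (a) or (c). An analyst who treated severity as constant would wrongly accept (a).

We contribute the following.

- We describe all models that are equivalent to a given one by an explicit system of equations (Proposition 1).
- We characterize the identifiable total effects (Theorem 1). The characterization concerns uniqueness, so it also detects failures that a Jacobian test misses.
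- We give a sound and complete polynomial-time algorithm (Algorithm 1).

## 2 Preliminaries

Let $\mathcal G$ be a DAG with observed variables $\mathbf V$ and some hidden variables. In a linear structural equation model (SEM), each variable is a linear combination of its parents plus an independent centered Gaussian noise of positive variance. The coefficients and variances form the parameter $\theta$, and $\Sigma(\theta)$ is the covariance matrix of $\mathbf V$.

The total effect of $X$ on $Y$ is the sum, over directed paths from $X$ to $Y$, of the products of edge coefficients. It equals the coefficient of the noise of $X$ in $Y$. The set $\mathit{Anc}(Y)$ of ancestors includes $Y$. A property is *generic* if it holds outside a Lebesgue null set.

We use the following theorem repeatedly.

**Rado's theorem** (Rado 1942). *Subspaces $F_1,\dots,F_m$ of a real vector space contain linearly independent vectors $f_i\in F_i$ if and only if $\dim\sum_{i\in I}F_i\ge |I|$ for every $I$. The $f_i$ can then be taken from prescribed spanning sets of the $F_i$.*

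If one independent choice exists, a generic choice is independent. We also use standard facts on semialgebraic sets (Bochnak, Coste and Roy 1998). Such a set is a finite union of smooth strata, and the dimension of its image under a smooth semialgebraic map is at most the largest rank of the map on a stratum.

## 3 The h-ID Problem

We first define the model and the problem. We then describe equivalent models, state the criterion and give the algorithm.

### 3.1 Modeling a Time-Varying Confounder: Hidden Chains

A *hidden chain* is a directed path $H_1\to\dots\to H_r$ of hidden variables with three properties.

1. No other edge joins an $H_b$ to a hidden variable.
2. Each $H_b$ has at least one observed child, and its observed children have no other hidden parent.
3. In some topological order, the observed children of each $H_b$ precede $H_{b+1}$.

The $H_b$ may have observed parents. The rest of the graph is arbitrary and may contain further hidden variables.

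We fix an order as in property 3 and list the observed children of the chain as $V_1,\dots,V_n$. Edges leaving an $H_b$ are required to have nonzero coefficients. After rescaling the hidden variables, the edges $H_b\to H_{b+1}$ have coefficient 1. We write $\delta_j$ for the coefficient of the hidden parent of $V_j$.

An index $j$ is a *link* if $V_j$ and $V_{j+1}$ have the same hidden parent. An observed variable $W$ *feeds* $j$ if $V_j$ is the first observed child of some $H_b$ and $W\to H_b$.

### 3.2 Problem Formulation: Definition of h-ID

**Definition 1 (h-ID).** Let $X=V_t$ be a child of a hidden chain, and let $Y\ne X$ be observed. The total effect of $X$ on $Y$ is *h-ID* if, for generic $\theta$, every $\theta'$ with $\Sigma(\theta')=\Sigma(\theta)$ gives this effect the same value as $\theta$.

A treatment without a hidden parent needs no criterion, since adjustment for its parents identifies its effects.

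### 3.3 Equivalent Models: Words and Gaps

To each index $j$ we attach two *literals* $j^+$ and $j^-$, which are *opposite* to each other. A *step across $j$* is a pair consisting of a literal of $j$ and a literal of $j+1$.

The *letter* of $W\in\mathbf V$ at $j$ is $j^+$ if $W=V_j$ or $W\to V_j$, and $j^-$ otherwise. The *word* of $W$ lists its letters up to $n$, starting from the first index that has a positive letter or is fed by $W$. It is empty if there is no such index. The *stops* of the word are its negative letters, together with its first letter if $W$ does not feed that index.

**Definition 2 (Gap).** Suppose the word of $W$ has consecutive stops at $p<q$, and $W$ feeds none of $p+1,\dots,q$. Then the segment $\ell_p,\dots,\ell_q$ is a *gap*. Its steps are the pairs $(\ell_j,\ell_{j+1})$. Gaps from different words count separately.

The interior letters of a gap are always positive.

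Now fix $\theta$. Let $\gamma_j\in(0,1)$ be the share of the variance of $V_j$, given all earlier observed variables, that is due to its hidden parent. Put
$$\pi_j=\prod_{i\le j}(1-\gamma_i),\qquad g_j=\frac{\gamma_j}{\pi_j\delta_j}.$$
Regress the hidden parent of $V_j$ on the observed variables up to and including $V_j$. Let $\pi_ja_{W,j}$ be the coefficient of $W$ in this regression.

For a real function $z$ on the literals, set $\mu_0=0$ and $\mu_j=(1-\gamma_j)\mu_{j-1}+\gamma_jz(j^+)$, and define
$$x_j=\frac{z(j^+)-\mu_{j-1}}{\pi_{j-1}}=\frac{z(j^+)-\mu_j}{\pi_j},\qquad y_j=\frac{z(j^-)-\mu_{j-1}}{\pi_{j-1}},\qquad \bar y_j=\frac{z(j^-)-\mu_j}{\pi_j}.\tag{1}$$
This is a linear bijection between functions $z$ and families $(x_j,y_j,\bar y_j)_j$ that satisfy
$$y_j=\gamma_jx_j+(1-\gamma_j)\bar y_j.\tag{2}$$
We call $z$ *proper* if, for each $j$, the numbers $x_j,y_j,\bar y_j$ are nonzero and have the same sign. Consider the system
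$$\sum_{j=p}^{q-1}a_{W,j}\bigl(z(\ell_j)-z(\ell_{j+1})\bigr)=0\quad\text{for each gap }\ell_p,\dots,\ell_q\text{ of each }W,\tag{3}$$
$$x_j\bar y_j=x_{j+1}y_{j+1}\quad\text{for each link }j.\tag{4}$$

**Proposition 1.** *Every $\theta'$ with $\Sigma(\theta')=\Sigma(\theta)$ yields a proper solution $z$ of (3)–(4). If $\tau_j$ and $\tau'_j$ are the total effects of $V_j$ on an observed variable under $\theta$ and $\theta'$, then*
$$\tau'_j-\tau_j=g_j\sum_{k>j}\frac{\delta_k}{y_k}\bigl(z(k^-)-z(j^+)\bigr)\tau'_k.\tag{5}$$
*Conversely, a proper solution arises from such a $\theta'$ if each noise variance in the chain is large enough relative to the preceding ones. The required size is locally bounded in $z$ and $\gamma$.*

The solution $z\equiv1$ corresponds to $\theta$ itself. The variances in the chain can be varied without changing the system (Lemma 2).

### 3.4 Conditions for h-Identifiability

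We build an equivalence relation $\sim$ on the literals, starting from equality. Given the current relation, let $\mathbb U$ be the space of real functions that are constant on its classes. Put
$$\lambda_j(v)=v(j^+)+v(j^-)-v((j+1)^+)-v((j+1)^-),$$
$$\Lambda=\{v\in\mathbb U:\lambda_j(v)=0\text{ for all links }j\}.$$
The *form* of a step $(\ell,\ell')$ is $v\mapsto v(\ell)-v(\ell')$. For a set $I$ of gaps, let $F(I)$ be the span of their step forms, restricted to $\Lambda$. Let $\operatorname{rk}(I)=\dim F(I)$, and let $\operatorname{cl}(I)$ be the number of classes that these gaps meet.

A gap is *open* if it meets at least two classes. A nonempty set $I$ of open gaps is *overloaded* if
$$|I|\ge\operatorname{cl}(I)-1\qquad\text{or}\qquad |I|>\operatorname{rk}(I).\tag{6}$$
To *collapse* a gap, we merge the classes of the two literals in each of its steps. For a step across a link, we also merge the classes of the two opposite literals.

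We repeatedly choose an inclusion-minimal overloaded set and collapse its gaps. When no overloaded set remains, we call $\sim$ *final*.

**Theorem 1.** *Let $\sim$ be a final relation and let $\mathbf K=\{k>t:V_k\in\mathit{Anc}(Y)\}$. The total effect of $V_t$ on $Y$ is h-ID if and only if*
$$k^-\sim t^+\quad\text{for every }k\in\mathbf K.\tag{7}$$
*If (7) fails, uniqueness fails on a nonempty open set of parameters.*

Full proofs are in Appendices B and C.

*Sketch of proof. Sufficiency.* For generic $\theta$, every proper solution is constant on classes. The first inequality in (6) forces this by linear algebra. The second forces it by a dimension count that is valid at every solution, including those far from $z\equiv1$. Equation (5) then gives $\tau'_t=\tau_t$.

*Necessity.* We construct a solution with $z(k^-)\ne z(t^+)$ that survives perturbation of the parameters. It comes from a continuous family of solutions, from a sign change on a tail of the indices, or from a second branch that crosses the trivial solution. We then make the other terms of (5) negligible, so that they cannot cancel the term for $k$. ∎

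We now return to the three designs of the introduction.

- In (a), the order is $Z_1,Z_2,X,Y$, and the links are 1 and 3. The final classes are $\{1^\pm,2^\pm,3^-,4^-\}$ and $\{3^+,4^+\}$, so (7) fails. With constant severity, 2 would also be a link and the two classes would merge.
- In (b), the order is $Z_1,X,Y,Z_2$, and the only link is 2. The gaps are $1^+2^-$, $2^-3^-$, $3^-4^-$ and $3^+4^-$. Collapsing $2^-3^-$ also merges $2^+$ with $3^+$. Hence $3^-\sim2^+$, and the effect is h-ID.
- In (c), the gaps are the same but there is no link. The literal $2^+$ stays alone, so (7) fails.

### 3.5 A Sound and Complete Algorithm for h-ID

**Algorithm 1.**

1. **Input:** $\mathcal G$, a hidden chain, $X=V_t$, and $Y$.
2. List the gaps, and put each literal in its own class.
3. **While** there is an overloaded set, find a minimal one and collapse its gaps.
4. **If** (7) holds, **return** IDENTIFIABLE. **Otherwise return** FAIL.

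**Corollary 1.** *Algorithm 1 is sound and complete for h-ID and runs in deterministic polynomial time.*

*Proof.* Correctness is Theorem 1. There are at most $n|\mathbf V|$ gaps. There are at most $2n$ iterations, because each one merges classes.

We can test whether a family of open gaps contains an overloaded set as follows. By Hall's theorem, the first inequality in (6) fails for all nonempty subsets exactly when the family has distinct representative classes after any one gap is listed three times. By Rado's theorem, the second fails for all subsets exactly when one can choose a step from each gap so that the forms are independent on $\Lambda$. These are instances of bipartite matching and matroid intersection (Edmonds 1979).

Deleting gaps one at a time, as long as an overloaded subset remains, produces a minimal overloaded set. ∎

When the answer is IDENTIFIABLE, the effect can be read from any parameter that reproduces the covariance matrix.

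## 4 Related Work

### Linear Models with Hidden Variables

The criteria in Table 1 are the closest earlier results. Some of them cover hidden structures beyond chains. None characterizes the identifiable total effects, even for $r=1$.

Our merging of opposite literals descends from the odd-cycle conditions for one-factor models (Vicard 2000; Stanghellini and Wermuth 2005). Separating the chain from the other hidden variables is a form of the decomposition of Tian (2005). Complete polynomial-time results are known for a different class, mixed graphs whose directed part is a tree (Gupta and Bläser 2024; arXiv:2612.49087).

### Proxies and Sub-Populations

Kuroki and Pearl (2014) and Miao, Geng and Tchetgen Tchetgen (2018) identify effects from proxies of a confounder. Ying et al. (2023) treat longitudinal studies. These results assume particular arrangements of the proxies, whereas Theorem 1 decides every arrangement in our model. The idea of compensating changes along a directed path also appears in Abouei, Mokhtarian and Kiyavash (2024), whose graphs have no hidden confounders.

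### Uniqueness for Generic Systems

The first rule in (6) parallels the classification of sparse polynomial systems with a single solution by Esterov and Gusev (2015). Removing one constraint and following the resulting curve recalls an argument of Hendrickson (1992) in rigidity theory. Our proofs do not rely on either result.

## 5 Conclusion and Future Work

We characterized the total effects that are identifiable under a scalar hidden state with drift and feedback, and we showed that the condition can be checked in polynomial time. The result covers a single treatment and Gaussian noise. Vector-valued states, joint interventions and efficient estimation remain to be studied.

# Appendix

## A Additional Example: Local but Not Unique Identification

Let $V_1,\dots,V_5$ share one hidden parent, with edges $V_1\to V_3$, $V_2\to V_3$, $V_3\to V_4$ and $V_3\to V_5$. Collapsing the two-letter gaps gives the classes
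$$\{1^+,2^-\},\quad\{1^-,2^+\},\quad\{3^+\},\quad\{3^-\},\quad\{4^\pm,5^\pm\}.$$
The open gaps are $2^-3^+4^-$ and $2^+3^+4^-$. Together they meet four classes and have rank two, and no subset is overloaded.

Since $\dim\Lambda=3$, the linearized equations generically allow only constant functions, which merely rescale the hidden variable. A Jacobian test therefore finds no ambiguity. Nevertheless $4^-\not\sim3^+$, so the effect of $V_3$ on $V_4$ is not h-ID.

## B Preliminary Lemmas

Write the equation of $V_j$ as $R_j=\delta_jH_{(j)}+\varepsilon_j$. Here $H_{(j)}$ is its hidden parent, and $R_j$ is $V_j$ minus the terms of its observed parents. If $V_j$ is the first observed child of $H_{(j)}$, let $B_j$ be the observed-parent term in the equation of $H_{(j)}$, and let $\eta_j$ be the noise variance of $H_{(j)}$. Otherwise put $B_j=0$ and $\eta_j=0$.

Condition on the observed variables that precede $V_j$. Let $M_j$ and $P_j$ be the conditional mean and variance of $H_{(j)}$. Let $\sigma_j$ be the conditional standard deviation of $V_j$, and let $e_j$ be its standardized regression residual, or *innovation*. We view $R_j,B_j,M_j,e_j$ as linear forms in $\mathbf V$. Put
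$$u_j=\sigma_j/\delta_j,\qquad\kappa_j=P_j/u_j,\qquad\bar u_j=u_j-\kappa_j,\qquad\bar M_j=M_j+\kappa_je_j.$$
Then $\gamma_j=\kappa_j/u_j$ and $g_j=\kappa_j/(\sigma_j\pi_j)$. Also, $a_{W,j}$ is the coefficient of $W$ in $\bar M_j/\pi_j$.

**Lemma 1.** *With $\bar M_0=0$ and $\kappa_0\bar u_0=0$, we have*
$$e_j=\frac{R_j}{\sigma_j}-\frac{M_j}{u_j},\qquad M_j=\bar M_{j-1}+B_j,\qquad\kappa_ju_j=\kappa_{j-1}\bar u_{j-1}+\eta_j.\tag{8}$$
*The innovation of any other observed variable does not involve the $\varepsilon_j$. Its conditional law given the earlier observed variables does not depend on the equations of the $H_b$ or the $V_j$.*

*Proof.* Substituting the hidden equations writes each observed $W$ as a linear form in earlier observed variables plus a combination $\zeta_W$ of noises. The $\zeta_{V_j}$ involve only the $\varepsilon_j$ and the noises of the chain. The other $\zeta_W$ involve none of these, so the two families are independent.

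Conditioning on the earlier observed variables is the same as conditioning on the earlier $\zeta_W$. Each innovation can therefore be computed within its own family. This proves the last two assertions. It also shows that the other variables carry no further information about the chain. Gaussian conditioning on $V_1,V_2,\dots$ in turn now gives (8), which is the scalar filter of Kalman (1960). ∎

Let $\alpha_C$ denote the linear form on the left of (3) for a gap $C$. We call $(\alpha,\gamma)$ the *data*. Rescaling an $\alpha_C$ does not change the system.

**Lemma 2.** *The following are coordinates on the parameter space: $\gamma\in(0,1)^n$, the coefficients of the forms $g_jR_j$ and $B_j/\pi_{j-1}$, the noise variances of the chain, and the parameters of the other equations. The only further restriction is $g_j\ne0$.*

*Up to rescaling each $\alpha_C$, all data with $\gamma\in(0,1)^n$ and nonzero step coefficients occur, and generic parameters give generic data.*

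*Proof.* The change of coordinates is inverted by
$$\delta_j=\frac{\gamma_j}{\pi_jg_j},\qquad P_j=(1-\gamma_{j-1})P_{j-1}+\eta_j,\qquad\operatorname{Var}\varepsilon_j=\delta_j^2P_j\frac{1-\gamma_j}{\gamma_j},$$
where $P_1=\eta_1$. From (8),
$$\bar M_j/\pi_j=\bar M_{j-1}/\pi_{j-1}+B_j/\pi_{j-1}+g_jR_j.\tag{9}$$
So $a_{W,j}-a_{W,j-1}$ contains a new free coordinate at every positive letter and every fed index, and it is zero elsewhere. In each gap, the first coefficient is thus generically nonzero. The ratios of the later coefficients to the first can be assigned freely and successively along the word. Different words use different coordinates. ∎

In these coordinates, neither the data nor the edge coefficients depend on the noise variances of the chain.

At every stage of the algorithm, $\sim$ is generated by steps. Call a link $j$ *live* if no class contains both a literal of index at most $j$ and a literal of index greater than $j$. Call an index $j$ *rigid* if $j^+\sim j^-$. A *mirror* is a live link $j$ for which $j$ and $j+1$ are both rigid.

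**Lemma 3.**

1. *At a link that is not live, every $z\in\mathbb U$ satisfies (4) and $\lambda_j(z)=0$. The $\lambda_j$ of the live links are independent on $\mathbb U$.*
2. *If $j$ is a mirror, every $v\in\Lambda$ is constant on the four literals of $j$ and $j+1$. Otherwise, any two inequivalent literals among these four are separated by some $v\in\Lambda$.*

*Proof.* If a link is not live, some generating step crosses it, and the opposite step is generating too. So $z$ takes the same unordered pair of values at $j$ and at $j+1$, which gives the first assertion. If $j$ is live, the indicator of the indices at most $j$ belongs to $\mathbb U$. It has $\lambda_j=2$ and $\lambda_i=0$ for $i\ne j$, which proves independence.

For part 2, take any function on the four literals that respects $\sim$ and satisfies $\lambda_j=0$ when $j$ is a link. Extend it one index at a time in both directions. Across a live link, give both new literals the mean of the two adjacent values. Elsewhere, copy values from equivalent adjacent literals and set any remaining values to zero. The extension respects every generating step and every link, so it lies in $\Lambda$.

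Two inequivalent literals are therefore inseparable exactly when $j$ is a link and their difference is a multiple of $\lambda_j$ on $\mathbb U$. This happens precisely at a mirror. ∎

For a final relation, let $E$ be the set of open gaps. Then $\operatorname{rk}(I)\ge|I|$ for all $I\subseteq E$, so generic $\alpha_C$, $C\in E$, are independent on $\Lambda$. Call $I$ *tight* if $\operatorname{rk}(I)=|I|$.

**Lemma 4.** *Unions and intersections of tight sets are tight, and $F(I)\cap F(I')=F(I\cap I')$ for tight $I,I'$.*

*Let $T$ be the largest tight subset of some $E'\subseteq E$, and let $\phi\notin F(T)$ be a fixed form on $\Lambda$. For generic $\alpha$, a generic $v\in\Lambda$ with $\alpha_C(v)=0$ for all $C\in E'$ has $\phi(v)\ne0$.*

*Proof.* The first part holds because all inequalities in
$$|I|+|I'|=\operatorname{rk}(I\cup I')+\dim\bigl(F(I)\cap F(I')\bigr)\ge\operatorname{rk}(I\cup I')+\operatorname{rk}(I\cap I')\ge|I|+|I'|$$
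must be equalities.

For the second part, every $I\subseteq E'$ satisfies $\dim(F(I)+\mathbb R\phi)\ge|I|+1$. Indeed, either $I$ is not tight or $F(I)\subseteq F(T)$. By Rado's theorem, $\phi$ is independent of generic $\alpha_C$, $C\in E'$. ∎

## C Proofs of Main Results

### C.1 Proof of Proposition 1

**The system.** Equivalent parameters have the same $e_j$ and $\sigma_j$. Put
$$x_j=\kappa'_j/\kappa_j,\qquad y_j=u'_j/u_j,\qquad\bar y_j=\bar u'_j/\bar u_j.$$
These satisfy (2) and all have the sign of $\delta'_j/\delta_j$. So they define a proper $z$ through (1). The last equation of (8) gives (4).

Fix $W$, and write $[\,\cdot\,]$ for its coefficient in a linear form. Before the word of $W$ begins, $[M_j]$, $[e_j]$ and $[M'_j]$ vanish. Along the word, define a discrepancy
$$d_j=\begin{cases}[M'_j]-x_j[M_j]=[\bar M'_j]-x_j[\bar M_j]&\text{at a positive letter,}\\ [M'_j]-y_j[M_j]=[\bar M'_j]-\bar y_j[\bar M_j]&\text{at a negative letter.}\end{cases}$$
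The first identity follows from $\kappa'_j=x_j\kappa_j$. At a negative letter, $[R_j]=0$, so $[M_j]=-u_j[e_j]$ and $[\bar M_j]=-\bar u_j[e_j]$. Both expressions then equal
$$[M'_j]+u'_j[e_j]=u'_j[R'_j]/\sigma_j.$$
Thus $\theta'$ respects the missing edge exactly when $d_j=0$. At an unfed first letter, $d_j=0$ automatically.

If $W$ does not feed $j+1$, then (1) and (8) give
$$d_{j+1}-d_j=a_{W,j}\bigl(z(\ell_j)-z(\ell_{j+1})\bigr).$$
Summing over a gap telescopes to (3).

**The converse.** Given a proper solution, set $\kappa'_j=x_j\kappa_j$ and $u'_j=y_ju_j$. Define $M'_j$ and $R'_j$ by (8), with the same $e_j$ and $\sigma_j$. At a fed index, the free coefficient $[B'_j]$ lets us assign $d_j$ any value. Together with (3), this lets us make $d_j$ vanish at every negative letter. So each $R'_j$ has the required support.

Put $\delta'_j=\sigma_j/u'_j$ and $\operatorname{Var}\varepsilon'_j=\sigma_j^2\bar u'_j/u'_j>0$. Put $\eta'_1=x_1y_1P_1>0$, and for $j>1$ put
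$$\eta'_j=x_jy_jP_j-x_{j-1}\bar y_{j-1}(1-\gamma_{j-1})P_{j-1}.$$
This is zero when $j-1$ is a link. Otherwise it is positive once $\eta_j$ is large relative to $P_{j-1}$. Keep all other equations. By induction on $j$, the filter of $\theta'$ reproduces $e_j$ and $\sigma_j$. Lemma 1 then gives $\Sigma(\theta')=\Sigma(\theta)$.

**The effects.** Expand the outcome in innovations, and let $h_j$ be the coefficient of $e_j$. It depends only on $\Sigma$. The error $\tilde H_j=H_{(j)}-M_j$ satisfies $e_j=\tilde H_j/u_j+\varepsilon_j/\sigma_j$. Up to a new hidden noise, it also satisfies $\tilde H_{j+1}=\tilde H_j-\kappa_je_j$.

Let $w_j$ be the change in the outcome when $\tilde H_j$ is raised by one in this recursion, with $w_{n+1}=0$. Then
$$\sigma_j\tau_j=h_j-\kappa_jw_{j+1},\qquad w_j=w_{j+1}+\delta_j\tau_j,$$
and the same holds for $\theta'$. Eliminating $h_j$ and $\tau_j$ gives
$$w_j=y_j\delta'_j\tau'_j+\gamma_jx_jw'_{j+1}+(1-\gamma_j)w_{j+1}.$$
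We have $w'_{j+1}=\sum_{k>j}\delta'_k\tau'_k$ and $\pi_{j-1}\gamma_jx_j=\mu_j-\mu_{j-1}$. Downward induction therefore yields
$$\pi_jw_{j+1}=\sum_{k>j}\delta'_k\tau'_k\bigl(z(k^-)-\mu_j\bigr).$$
Substituting this into $\sigma_j(\tau'_j-\tau_j)=\kappa_j(w_{j+1}-x_jw'_{j+1})$ and using $\delta'_k=\delta_k/y_k$ gives (5). ∎

### C.2 Proof of Theorem 1

#### Sufficiency

We show that, for generic data, every proper solution is constant on the classes at every stage of the algorithm. The result then follows from Lemma 2 and (5), since $\tau'_k=0$ when $V_k\notin\mathit{Anc}(Y)$.

Assume this holds at some stage, and let $I$ be minimal overloaded. It suffices to prove that $z$ is constant on each gap of $I$. Indeed, if $z$ agrees on a step across a link, then canceling a nonzero factor in (4) shows that it agrees on the opposite step.

**Suppose $|I|\ge\operatorname{cl}(I)-1$.** Regard two gaps as adjacent if they meet a common class. On $\mathbb U$, the step forms of a connected set $J$ span a space of dimension $\operatorname{cl}(J)-1$.

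Every nonempty proper subset $J$ of $I$ has $|J|\le\operatorname{cl}(J)-2$. It follows that $I$ is connected, that $|I|=\operatorname{cl}(I)-1$, and that Rado's condition holds on $\mathbb U$. So generic $\alpha_C$, $C\in I$, span all differences between the classes that $I$ meets. Hence $z$ is constant on these classes.

**Suppose $|I|>\operatorname{rk}(I)$.** Fix $\gamma$ and $I'\subsetneq I$. Let $\mathcal Z$ be the semialgebraic set of proper $z\in\mathbb U$ that satisfy (4), are constant on each gap of $I'$, and are nonconstant on each gap of $I\setminus I'$.

The *ratio* of a step $(\ell,\ell')$ across $j$ is $(z(\ell)-\mu_j)/(z(\ell')-\mu_j)$. Let $\rho$ map $z\in\mathcal Z$ to the ratios of all steps of $I$. We bound the rank of $\rho$ on a stratum.

Take a tangent vector at $z$. Differentiating (2) shows that the logarithmic derivatives of $x_j,y_j,\bar y_j$ satisfy (2) with $\gamma'_j=\gamma_jx_j/y_j\in(0,1)$ in place of $\gamma_j$. Through (1) with $\gamma'$, they define a function $v$ on the literals that is linear in the tangent vector.

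The form of a step across $j$, evaluated at $v$, is $\pi'_j$ times the logarithmic derivative of its ratio. The ratios of the generating steps and of the steps of $I'$ are identically 1. So $v$ lies in $\mathbb U$ and is constant on each gap of $I'$. Differentiating (4) gives $v\in\Lambda$. Therefore
$$\dim\rho(\mathcal Z)\le\operatorname{rk}(I)-\operatorname{rk}(I')<|I|-|I'|,$$
where the last inequality uses the minimality of $I$.

Interior letters of a gap are positive. By (1), the ratios of a gap therefore determine its step differences up to a common factor. So for a fixed point of $\rho(\mathcal Z)$, each $C\in I\setminus I'$ imposes a nontrivial linear condition on its own coefficients. By the displayed bound, the coefficients that admit a solution in $\mathcal Z$ form a set of positive codimension. This holds for every $\gamma$ and for each of the finitely many $I'$, which completes the induction.

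#### Necessity

Fix a final relation. We look for $z\in\mathbb U$, so only the open gaps and the live links need to be checked. We now allow arbitrary step coefficients and $\gamma\in[0,1)^n$.

Call a solution *regular* if it is proper and these equations have independent differentials on $\mathbb U$. By the implicit function theorem, a regular solution extends continuously to all nearby data. Write $\phi_k(z)=z(k^-)-z(t^+)$.

**Claim 1.** *Let $k\in\mathbf K$. Suppose some data with $\gamma_l=0$ for all $l\in\mathbf K\setminus\{k\}$ have a regular solution with $\phi_k(z)\ne0$. Then uniqueness fails on a nonempty open set of parameters.*

*Proof.* Perturb the step coefficients so that all are nonzero. Extend the solution to a neighborhood of the data on which $\phi_k(z)\ne0$, normalizing each $\alpha_C$ by its first coefficient. By Lemma 2, the parameters with data in this neighborhood form a nonempty open set $O$.

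On $O$, solving the triangular system (5) gives a continuous function $\Delta_Y=\tau'_t-\tau_t$. It does not depend on the noise variances of the chain. It is linear in $(\tau_j)_j$, with coefficients that depend only on $z$, $\gamma$ and $g$. By the converse in Proposition 1, it suffices to show that $\Delta_Y$ is not identically zero. Suppose that it is.

We first reduce to the case where some directed path from $V_k$ to $Y$ avoids the chain. Suppose a given path first enters the chain by an edge $W\to H_b$, through which $W$ feeds $p$. By (9), we can multiply all $a_{W,j}$ with $j\ge p$ by a number $s$ near 1 by changing only edges that leave $W$. This rescales some gap forms and leaves $z$, $\gamma$ and $g$ unchanged.

Under this change, each $\tau_j$ is affine in $s$. Its slope is the total effect of $V_j$ on $W$ times a factor that does not depend on $j$. This factor is affine in the coefficient of $W\to H_b$, with slope equal to the total effect of $H_b$ on $Y$. It is therefore generically nonzero. Hence $\Delta_W\equiv0$, and we may replace $Y$ by $W$. The set $\mathbf K$ can only shrink, and it still contains $k$.

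Now fix generic coordinates in $O$, and let $\gamma_l\to0$ for $l\in\mathbf K\setminus\{k\}$. All edge coefficients converge, and $\delta_l\to0$ for these $l$. The path that avoids the chain ensures that $\tau_k$ has a nonzero limit. The $\tau'_l$ stay bounded and vanish at non-ancestors of $Y$. So (5) gives $\tau'_k-\tau_k\to0$, and $\Delta_Y$ has the same limit as $g_t\delta_k\phi_k(z)\tau_k/y_k$. This limit is nonzero, which is a contradiction. ∎

We prove necessity by downward induction on $t$, with $Y$ fixed. Let $k$ be the least element of $\mathbf K$ with $k^-\not\sim t^+$.

First we show that $\phi_k$ is, up to sign, a step form on $\mathbb U$. If all indices strictly between $t$ and $k$ lie in $\mathbf K$, then $k-1$ has a literal equivalent to $t^+$, which suffices. Otherwise, let $l$ be the first such index outside $\mathbf K$. The effect of $V_l$ on $Y$ is identically zero, so the induction hypothesis gives $l^+\sim k^-$. Moreover, $l-1$ has a literal equivalent to $t^+$, which again suffices.

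For $z=1+\xi$, equation (4) reads
$$(1-\mu_j)\lambda_j(\xi)=q_j(\xi),\qquad q_j(\xi):=\xi((j+1)^+)\,\xi((j+1)^-)-\xi(j^+)\,\xi(j^-).\tag{10}$$
At $z\equiv1$ we have $1-\mu_j=\pi_j$. So the link equations have tangent space $\Lambda$ there, and $z\equiv1$ is regular for generic $\alpha$ and every $\gamma$.

**Case 1: $\phi_k$ lies in $F(J)$ for no tight $J$.** Take $\gamma=0$ and generic $\alpha$. By Lemma 4, the solution manifold through $z\equiv1$ has a tangent vector on which $\phi_k$ is nonzero. Claim 1 applies to a nearby solution.

**Case 2: $\phi_k$ vanishes on $\Lambda$.** By Lemma 3, its step crosses a mirror $j$. Take $\gamma=0$, and let $z^0$ be $1$ on the indices at most $j$ and $-1$ on the others. Start from generic $\alpha$. Set the coefficients of the steps across $j$ to zero, and negate those of all later steps. Call the result $\alpha^0$.

Then $z^0$ is a proper solution for $\alpha^0$. The link equations have tangent space $\{z^0v:v\in\Lambda\}$ at $z^0$, and $\alpha^0_C(z^0v)=\alpha_C(v)$ for $v\in\Lambda$. So $z^0$ is regular. Since $\phi_k(z^0)\ne0$, Claim 1 applies.

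In the remaining cases, Lemma 4 provides a smallest tight set $J\ne\varnothing$ with $\phi_k\in F(J)$. Let $I\subseteq J$ be a minimal nonempty tight set. For a gap $C\in I$, let $T$ be the largest tight subset of $E\setminus\{C\}$. By Lemma 4 and the minimality of $J$ and $I$,
$$\phi_k\notin F(T),\qquad F(T)\cap F(I)=0.\tag{11}$$
Choose generic $\alpha_D$ for the open gaps $D\ne C$, and a generic $v\in\Lambda$ on which they all vanish. By Lemma 4, every difference of two literals that is not in $F(T)$ is nonzero at $v$.

**Case 3: some gap of $I$ crosses a mirror.** Choose $C$ to be this gap, and construct $z^0$ and $\alpha^0$ at that mirror as in Case 2. The equations other than $C$ have a curve of solutions
$$z(\epsilon)=z^0\bigl(1+\epsilon v+O(\epsilon^2)\bigr).$$
Along it, the form of the step of $C$ across the mirror stays near 2. Giving that step a small coefficient restores the equation of $C$ and preserves regularity. For small $\epsilon\ne0$,
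$$z(k^-)/z(t^+)=\pm\bigl(1+\epsilon\phi_k(v)+O(\epsilon^2)\bigr)\ne1.$$
So Claim 1 applies.

**Case 4: no gap of $I$ crosses a mirror.** Take any $C\in I$. We choose $\alpha_C$ so that a second branch of solutions meets $z\equiv1$.

Every nonempty $I'\subseteq I$ has $\operatorname{cl}(I')\ge|I'|+2$. So Rado's condition holds on $\mathbb U$ even if $C$ is listed twice. The span of the step forms of $C$ therefore contains a plane that meets the span of the $\alpha_D$, $D\in I\setminus\{C\}$, only in zero. Choose $\alpha_C\ne0$ in this plane with $\alpha_C(v)=0$.

By (11), the forms in $F(I)$ that vanish at $v$ form a space of dimension $|I|-1$. It is spanned by the $\alpha_D$, $D\in I\setminus\{C\}$. Hence some combination
$$\omega=\alpha_C-\sum_{D\in I\setminus\{C\}}b_D\alpha_D$$
vanishes on $\Lambda$ but not on $\mathbb U$. Write $\omega=\sum_i\nu_i\lambda_i$, summed over the live links, and let $j$ be the first link with $\nu_j\ne0$.

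**Claim 2.** *The link $j$ is not a mirror, and all differences among the four literals of $j$ and $j+1$ lie in $F(I)$.*

*Proof.* On the indicator of the indices at most $j$, the form $\omega$ equals $2\nu_j\ne0$. So some gap of $I$ has a step $(\ell,\ell')$ across $j$, and $j$ is not a mirror.

Suppose $w\in\Lambda$ is constant on each gap of $I$ but not on the four literals. Then $w$ takes one value on $\ell,\ell'$ and another on their opposites. So every step of $I$ across $j$ is either $(\ell,\ell')$ or the opposite step.

Suppose the opposite step does not occur. Replace $w$ by the constant $w(\ell)$ on all indices greater than $j$. The new function lies in $\mathbb U$ and is constant on each gap of $I$, so $\omega$ vanishes on it. But $j$ is the only link whose form $\lambda_j$ is nonzero on it, which contradicts $\nu_j\ne0$.

So both steps occur. The step $(j^-,(j+1)^-)$ would be an entire open gap with two letters, and such a gap is overloaded. Hence the two steps are $(j^+,(j+1)^-)$, which ends its gap, and $(j^-,(j+1)^+)$, which begins its gap. We can therefore split $I$ into nonempty sets $I_1$ and $I_2$, supported on the indices at most $j+1$ and at least $j$, respectively. Neither is tight, so
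$$\dim\bigl(F(I_1)\cap F(I_2)\bigr)=\operatorname{rk}(I_1)+\operatorname{rk}(I_2)-\operatorname{rk}(I)\ge2.$$

Let $\Lambda'$ consist of the elements of $\Lambda$ that are constant on the four literals. It has codimension at most 2. Up to a constant, each of its elements is a sum of two elements of $\Lambda$, one supported before $j$ and one after $j+1$. So $F(I_1)\cap F(I_2)$ annihilates $\Lambda'$, and by dimension it is the whole annihilator. This forces $w\in\Lambda'$, which is a contradiction. ∎

By Claim 2, Lemma 3 and (11), no difference of inequivalent literals among these four lies in $F(T)$. In particular,
$$q_j(v)=\bigl(v(j^+)-v((j+1)^+)\bigr)\bigl(v(j^+)-v((j+1)^-)\bigr)\ne0.\tag{12}$$
The factorization uses only $\lambda_j(v)=0$, so it is valid at every link.

For any $\gamma$, the equations other than $C$ have an analytic curve of solutions $z(\epsilon)=1+\epsilon v+O(\epsilon^2)$. By (10),
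$$\alpha_C(z(\epsilon))=\omega(z(\epsilon))=Q\epsilon^2+O(\epsilon^3),\qquad Q=\sum_i\frac{\nu_iq_i(v)}{\pi_i}.$$
Suppose $Q\ne0$. Since $\operatorname{rk}(\{C\})\ge1$, (11) gives a step form $\psi$ of $C$ with $\psi(v)\ne0$. Fix a small $\epsilon\ne0$, and replace $\alpha_C$ by $\alpha_C-\beta\psi$, where $\beta=\alpha_C(z(\epsilon))/\psi(z(\epsilon))$.

Then $z(\epsilon)$ solves all the equations. At this point, the derivative of the new form along the curve is $Q\epsilon+O(\epsilon^2)\ne0$, so the solution is regular. It satisfies $\phi_l(z(\epsilon))\ne0$ whenever $\phi_l(v)\ne0$.

It remains to arrange $Q\ne0$ with a $\gamma$ that Claim 1 permits. Put $m=j+1$ and $Q'=\sum_{i\ge m}\nu_iq_i(v)$.

*Suppose $m$ is rigid.* Take $\gamma=0$. Let $S$ be the automorphism of $\mathbb U$ that dilates the values at the indices at least $m$ by a factor $s\ne0$ about the common value at $m^\pm$. It preserves $\Lambda$ and rescales each step form. Replace $v$ by $Sv$, and each gap form $\alpha_D$, including $\alpha_C$, by $\alpha_D\circ S^{-1}$.

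For $i\ge m$, this divides $\nu_i$ by $s$ and multiplies $q_i(v)$ by $s^2$. So $Q=\nu_jq_j(v)+sQ'$. By (12), some $s$ near 1 gives both $Q\ne0$ and $\phi_k(Sv)\ne0$. Claim 1 applies.

*Suppose $m$ is not rigid.* Take $\gamma_i=0$ for $i\ne m$. Then $Q=\nu_jq_j(v)+Q'/(1-\gamma_m)$, which is nonzero for a suitable $\gamma_m\in(0,1)$. If $m\notin\mathbf K$, Claim 1 applies with $k$.

If $m\in\mathbf K$, we apply Claim 1 with $m$ instead. For this we need $\phi_m\notin F(T)$. As noted before (12), the step forms across $j$ and the difference of $m^+$ and $m^-$ lie outside $F(T)$. So no gap of $T$ crosses $j$, and some $w\in\Lambda$ annihilated by $F(T)$ has $w(m^+)\ne w(m^-)$.

Reflect the values of $w$ at the indices at least $m$ about the mean of these two numbers. The result still lies in $\Lambda$ and is still annihilated by $F(T)$. Since $t\le j$, it has a different value of $\phi_m$. Hence $\phi_m\notin F(T)$.

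Claim 1 applies in every case, which proves the theorem. ∎
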